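# How Many Regressions Does a Permutation Cost? Tight Black-Box Bounds for Margin Equipped Retargeting

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone retargeting learns to rank by calling a regression routine on targets that it keeps revising. We determine how many calls are needed. Suppose that a linear model can order the training lists with scores in $[0,1]$ and prescribed margins that take up at most half of this range. Suppose also that the learner sees the model only through least-squares fits. For every such margin profile we find, up to absolute constants, the number of fits a randomized learner needs to reproduce the training order. For one list of $n$ items, with margins $1/(2n)$ and $d$ features, the answer is $\Theta(\min\{d,n^{3/5}\})$. The best earlier guarantees known to us that do not depend on $d$ are linear in $n$. The lower bound allows arbitrary targets and extends to methods that multiply by the feature matrix. For equal margins, our algorithm also handles closed convex model classes and well conditioned Bregman divergences. We count calls, not the computation between them.

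## 1 INTRODUCTION

A ranking is a combinatorial object, but the tools most readily at hand fit real numbers. Monotone retargeting (MR) [2] connects the two. It fits a regression model, revises the targets while preserving their order, and fits again. Acharyya and Ghosh [1] equipped this scheme with margins between adjacent targets. One attraction of their method, MEMR, is that learning a permutation appears to cost little more than fitting a generalized linear model.

How small can this cost be made? Take one list of $n$ items, and suppose that some model in the class orders it with scores in $[0,1]$ and gaps of at least $1/(2n)$. Such margins are within a constant factor of the largest possible. We ask how many fits are needed to find any model that orders the list.

Existing techniques give three kinds of guarantee, derived in Section 4. Alternating between fitting and retargeting takes $O(n^3)$ fits. Accelerated gradient descent [15] takes $O(n^{3/2})$. The matrix game algorithm of Karmarkar, O'Carroll and Sidford [8] takes $\tilde O(n)$. The last is optimal for general games up to logarithms, by the deterministic lower bound of Kornowski and Shamir [10]; see Wu and Fang [17] for randomized algorithms. Yet here it is no better than fitting all $n$ coordinate vectors.

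In this paper (i) we give a deterministic retargeting scheme that uses $O(n^{3/5})$ fits. (ii) We prove that no scheme, even a randomized one with arbitrary targets, does better by more than a constant factor once there are $n^{3/5}$ features. (iii) We obtain matching bounds for any number of lists of equal length, any number of features, and any positive margins that sum to at most $1/2$ in each list. (iv) We extend the lower bound to methods that multiply by the feature matrix, as the gradient based solvers of [1] do. These four results concern square loss and linear models. (v) For equal margins, we show that the scheme also works for closed convex model classes and well conditioned Bregman divergences.

Several ingredients come from earlier work. Recent papers [4, 12, 14] show that a small feasible set permits faster black-box convex minimization than its diameter suggests. In particular, Loginov et al. [12] use deep cuts at proximal points. Our scheme applies this principle to the scores and to the multipliers of the order constraints at once. It takes a Chambolle–Pock step [5], reads it as a separating hyperplane in the manner of Solodov and Svaiter [16], and passes the hyperplane to a weighted form of the center of gravity method [11].

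The lower bound adapts an idea of Braverman, Hazan, Simchowitz and Woodworth [3]: the unexplored part of a random matrix is again random, and it bounds the least eigenvalue. We need a version for projections onto a random subspace, and a way to hide that subspace among bounded monotone scores.

**Notation.** There are $Q$ lists of $n\ge2$ items each, indexed from worst to best. This gives $N=Qn$ items and $M=Q(n-1)$ adjacent pairs, called *gaps*. The adjacent difference operator $D:\mathbb R^N\to\mathbb R^M$ is $(Df)_{q,j}=f_{q,j+1}-f_{q,j}$. Norms are Euclidean or spectral unless marked, so $\|D\|\le2$. Vector inequalities hold componentwise, and $f$ is *ordered* if $Df>0$. We write $P_V$ for orthogonal projection onto $V$, $\Delta$ for the probability simplex, and $\mathbf 1_e$ for the coordinate vector of gap $e$.

## 2 BACKGROUND

**Margin Equipped Retargeting.** Let $\mathcal F\subseteq\mathbb R^N$ be the set of score vectors that the model can produce. A linear model with feature matrix $A$ has $\mathcal F=V$, the column space of $A$. Given a target $r$, the regression step of [1, 2] minimizes the Bregman divergence $D_\phi(r\,\|\,(\nabla\phi)^{-1}(f))$. Without regularization this is

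$$\mathrm{Fit}(r)=\operatorname*{Argmin}_{f\in\mathcal F}\ \phi^*(f)-\langle r,f\rangle, \tag{1}$$

where $\phi^*$ is the Legendre conjugate. For square loss and a linear model, $\mathrm{Fit}(r)=P_Vr$.

The fixed margin formulation of [1] requires $Dr\ge t$ for a prescribed vector $t$. Margins have meaning only relative to a scale, so we put

$$\mathcal K_t=\{f\in[0,1]^N: Df\ge t\}.$$

A *margin profile* is a vector $t>0$ whose entries sum to at most $1/2$ in each list. Some slack is needed, since $\mathcal K_t$ is a single point when all the sums equal $1$.

**The Cost of Learning.** The learner knows $Q,n,t$ and $d\ge1$. An unknown subspace $V$ of dimension at most $d$ is promised to meet $\mathcal K_t$. The learner adaptively submits targets $r\in\mathbb R^N$ and receives $P_Vr$. For every such $V$, it must output an ordered vector in $V$ with probability at least $2/3$. The output need not have the prescribed margins or lie in $[0,1]^N$.

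Let $\mathrm{Cost}(t,d)$ be the least budget of fits with which this is possible. Arithmetic is exact, and all other computation is free.

**Tools.** We use four published results.

* **Fact 1** (Grünbaum's inequality; see [13]). Under a log-concave probability density, every closed halfspace containing the centroid has probability at least $1/e$.
* **Fact 2** [7]. If $G$ is a $k\times k$ matrix of independent standard Gaussians, then for each $x>0$, $\Pr(\sqrt k\,s_{\min}(G)\le x)\to1-e^{-x-x^2/2}$ as $k\to\infty$.
* **Fact 3** (see [6]). With probability tending to $1$, all $k$ singular values of a $k\times2k$ standard Gaussian matrix lie in $[\sqrt k/3,\,3\sqrt k]$.
* **Fact 4** [9]. There is an absolute $c_K>0$ such that, for every $k$, some $k$-dimensional subspace of $\mathbb R^{2k}$ satisfies $\|x\|_1\ge c_K\sqrt k\,\|x\|$ at all its points.

## 3 FORMULATION

Sort the margins as $t_{(1)}\le\dots\le t_{(M)}$ and define

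$$\rho(k)=\frac{\sqrt N}{k^{3/2}}\,\min\Big\{1,\frac Qk\Big\}. \tag{2}$$

Let $T(t)$ be the least $k\in\{1,\dots,M\}$ with $t_{(k)}\ge\rho(k)$. If there is none, let $T(t)=M$.

**Theorem 1.** *For all $Q\ge1$, $n\ge2$, $d\ge1$ and every margin profile $t$,*

$$\mathrm{Cost}(t,d)=\Theta\big(\min\{d,\,T(t)\}\big),$$

*with absolute constants. A deterministic learner attains $O(T(t))$. Both upper bounds can be attained using only targets in $\mathcal K_t$.*

When every margin equals $\gamma$, this reads

$$\mathrm{Cost}=\Theta\Big(\min\Big\{d,\ N,\ \big(N/\gamma^2\big)^{1/3},\ \big(NQ^2/\gamma^2\big)^{1/5}\Big\}\Big). \tag{3}$$

The argument has two parts.

**Cuts:** Until the learner succeeds, there are two vectors it has not located. One is a score vector with the promised margins. The other is a weighting of the gaps under which all past fits do badly. Each fit yields a hyperplane that separates this pair from the current guess by a definite distance, and only a limited number of such cuts is possible. Section 3.1 develops this.

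**Hidden systems:** Small margins can force the scores to satisfy linear equations almost exactly. The unknowns of these equations can be stored in long steps of the score vector. Section 3.2 gives a hard linear system, and Section 3.3 embeds it.

### 3.1 Retargeting with Deep Cuts

#### 3.1.1 Locating a Vector

Say that a set $\mathcal U$ has *price at most $I$* if there is a log-concave probability density $\pi$ with the following property. Every $u\in\mathcal U$ is the mean of a distribution $\nu$ whose covariance is at most the identity and for which $\mathrm{KL}(\nu\|\pi)\le I$. Such bounds add under Cartesian products and are unaffected by an orthogonal change of basis.

The density $\pi$ defines a guessing rule. Put $\pi_0=\pi$. In round $j$, guess the centroid $z_j$ of $\pi_{j-1}$. On receiving a unit vector $g_j$, set

$$\pi_j(z)=\pi_{j-1}(z)\exp\Big(-\big(1+\tfrac14\langle g_j,z-z_j\rangle\big)_+\Big). \tag{4}$$

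Each $\pi_j$ is integrable and log-concave, so its centroid exists.

**Lemma 1.** *If some $u\in\mathcal U$ satisfies $\langle g_j,z_j-u\rangle\ge4$ for $j=1,\dots,J$, then $J\le8I$.*

*Proof.* Let $Z_j=\int\pi_j$. The factor in (4) is at most $1$ everywhere, and at most $1/e$ on a halfspace through $z_j$. By Fact 1,

$$Z_j/Z_{j-1}\le1-e^{-1}(1-e^{-1})\le e^{-1/4}.$$

Now take the distribution $\nu$ associated with $u$. By hypothesis,

$$1+\tfrac14\langle g_j,z-z_j\rangle\le\tfrac14\langle g_j,z-u\rangle.$$

Under $\nu$ the right side has mean zero and standard deviation at most $1/4$, so its positive part has mean at most $1/8$. Jensen's inequality gives $\ln Z_J\ge-\mathrm{KL}(\nu\|\pi)-J/8$. Hence $-I-J/8\le-J/4$. ∎

The vector $u$ may be chosen after all the cuts have been seen.

#### 3.1.2 The Price of Monotone Scores

**Lemma 2.** *(a) For $\tau>0$, the set $\Delta/\tau$ has price at most $\sqrt2/\tau$. (b) If $T\ge1$ and $\sigma\ge T\rho(T)$, then $\mathcal K_0/\sigma$ has price at most $32T$.*

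*Proof.* Let $\mathrm{Lap}(x,b)$ be the Laplace law with mean $x$ and standard deviation $b$. For $b\ge1$ and $\xi\sim\mathrm{Lap}(0,1)$,

$$\mathrm{KL}\big(\mathrm{Lap}(x,1)\,\|\,\mathrm{Lap}(0,b)\big)=\ln b-1+\frac{\sqrt2\,\mathbb E|x+\xi|}{b}\le\ln b+\frac{\sqrt2\,|x|}{b}. \tag{5}$$

Independent coordinates with $b=1$ prove (a).

For (b), put $m=T/Q$. It suffices to bound the price of one list by $32m$. Let $f\in[0,1]^n$ be nondecreasing.

If $m\le1$, then $\sigma^2\ge n/m$, so $\|f/\sigma\|^2\le m$. Gaussians with identity covariance give price at most $m/2$.

If $m>1$, then $\sqrt n/\sigma\le m^{3/2}$. We use a Haar basis. Split the list recursively into intervals, halving as evenly as possible. To each interval that is split, assign a unit vector supported on it, constant on each half, and summing to zero. Add the constant unit vector at depth $0$. These vectors form an orthonormal basis, with at most $2^{j+1}$ members at depth $j$.

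A split interval at depth $j$ has at most $2n/2^j$ items. Its coefficient in $f$ is therefore at most $\frac12\sqrt{2n/2^j}$ times the increase of $f$ across it, in absolute value. At each depth these increases sum to at most $1$. Allowing for the constant vector, the depth $j$ coefficients of $f/\sigma$ have $\ell_1$ norm at most $2m^{3/2}2^{-j/2}$.

Apply (5) in this basis, with $b=\max\{1,(m/2^j)^{3/2}\}$ at depth $j$. Since $\ln x\le\sqrt x$, a depth with $2^j\le m$ contributes at most

$$3\cdot2^j\ln(m/2^j)+2\sqrt2\cdot2^j\le6\sqrt{m2^j}.$$

A depth with $2^j>m$ contributes at most $3m^{3/2}2^{-j/2}$. The two geometric series total at most $9m/(1-2^{-1/2})\le32m$. ∎

#### 3.1.3 One Cut from Each Fit

Let $\phi$ be strongly convex on $\mathbb R^N$ with $L$-Lipschitz gradient. Let $\kappa$ be the ratio of $L$ to its modulus of strong convexity. Then $\psi=L\phi^*$ is $1$-strongly convex with $\kappa$-Lipschitz gradient, and $\mathrm{Fit}(r/L)$ minimizes $\psi(f)-\langle r,f\rangle$ over $\mathcal F$. Square loss has $L=\kappa=1$.

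**Theorem 2.** *Let $\mathcal F$ be closed and convex, and let $\phi$ be as above. Let $B$ consist of the rows of $D$ in a nonempty set $\mathcal E$ of gaps. Let $T\ge1$ and $\gamma\ge\sqrt\kappa\,\rho(T)$, and suppose some $f^*\in\mathcal F\cap\mathcal K_0$ has $Bf^*\ge\gamma$. Then the updates of Figure 1 return $f\in\mathcal F$ with $Bf>\gamma/2$ after at most $640T+1$ fits.*

> Set $\sigma=\gamma T/\sqrt\kappa$, $\tau=1/(32T)$ and $\eta=16\gamma T^2$. Run rule (4) for $\mathcal U=(\mathcal K_0/\sigma)\times(\Delta/\tau)$, with $\Delta\subset\mathbb R^{\mathcal E}$ and the density from Lemma 2. In round $j$:
>
> 1. Write the guess as $z_j=(c/\sigma,\ \mu/\tau)$.
> 2. Let $\lambda$ be the Euclidean projection of $\mu-Bc/(4\eta)$ onto $\Delta$.
> 3. Retarget to $r=\nabla\psi(c)+\eta B^\top\lambda$ and compute $f_j=\mathrm{Fit}(r/L)$.
> 4. If a convex combination $f$ of $f_1,\dots,f_j$ has $Bf>\gamma/2$, return it.
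> 5. Put $g'=(\nabla\psi(c)-\nabla\psi(f_j))/\eta$ and $g''=4\eta(\mu-\lambda)-B(c-f_j)$. With $g=(\sigma g',\tau g'')$, pass $g_j=g/\|g\|$ to (4).

*Figure 1: Updates of retargeting with deep cuts.*

*Proof.* By Lemma 2, $\mathcal U$ has price at most $32T+32\sqrt2\,T\le80T$.

Suppose that the test in step 4 fails in round $J$. By the minimax theorem, some $p\in\Delta$ has $\langle p,Bf_j\rangle\le\gamma/2$ for all $j\le J$. Put $u=(f^*/\sigma,\ p/\tau)\in\mathcal U$. Fix a round $j\le J$ and write $f=f_j$.

The optimality conditions of steps 3 and 2 are, respectively,

$$\langle\lambda,B(f^*-f)\rangle\le\langle g',f-f^*\rangle,\qquad\langle\lambda-p,Bf\rangle\le\langle g'',\lambda-p\rangle.$$

The left sides sum to $\langle\lambda,Bf^*\rangle-\langle p,Bf\rangle\ge\gamma/2$. Therefore

$$\langle g,z_j-u\rangle=\langle g',c-f^*\rangle+\langle g'',\mu-p\rangle\ge\frac\gamma2+\langle g',c-f\rangle+\langle g'',\mu-\lambda\rangle. \tag{6}$$

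Averaging the strong convexity and cocoercivity inequalities for $\nabla\psi$ gives

$$\langle g',c-f\rangle\ge\frac{\|c-f\|^2}{2\eta}+\frac{\eta\|g'\|^2}{2\kappa}.$$

Since $4\eta(\mu-\lambda)=g''+B(c-f)$ and $\|B\|\le2$,

$$\langle g'',\mu-\lambda\rangle\ge\frac{\|g''\|^2-\|B(c-f)\|^2}{8\eta}\ge\frac{\|g''\|^2}{8\eta}-\frac{\|c-f\|^2}{2\eta}.$$

The parameters satisfy $\eta/(2\kappa\sigma^2)=1/(8\eta\tau^2)=8/\gamma$. Substituting in (6),

$$\langle g,z_j-u\rangle\ge\frac\gamma2+\frac8\gamma\|g\|^2\ge4\|g\|.$$

The first inequality shows that $g\ne0$, so step 5 is well defined. Lemma 1 now gives $J\le640T$. The returned vector lies in $\mathcal F$ by convexity. ∎

#### 3.1.4 Unequal Margins

*Proof of the upper bounds in Theorem 1.* Put $T=T(t)$. If $T=M$, fit all $N\le2M$ coordinate vectors. This reveals $V$, and a linear program finds a point of $V\cap\mathcal K_t$.

Otherwise let $\gamma=\rho(T)$ and $\mathcal E=\{e:t_e\ge\gamma\}$. Fewer than $T$ gaps lie outside $\mathcal E$. Fit $D^\top\mathbf 1_e$ for each of them, and consider the closed convex class

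$$\mathcal F=\{f\in V:(Df)_e\ge t_e\text{ for all }e\notin\mathcal E\}.$$

By the KKT conditions, the projection of $r$ onto $\mathcal F$ lies in

$$P_Vr+\operatorname{span}\{P_VD^\top\mathbf 1_e:e\notin\mathcal E\}.$$

One fit makes this affine subspace of $V$ known, and a quadratic program then finds the projection. Theorem 2 therefore applies to $\mathcal F$ with $\kappa=1$. Its output is ordered, and the total number of fits is at most $641T$.

For the bound $d$, the fits of $d$ independent Gaussian targets span $V$ almost surely.

Finally, fix an interior point $r_0$ of $\mathcal K_t$. For any $r$, some $\varepsilon>0$ has $r_0+\varepsilon r\in\mathcal K_t$, and

$$P_Vr=\big(P_V(r_0+\varepsilon r)-P_Vr_0\big)/\varepsilon.$$

So restricting all targets to $\mathcal K_t$ costs one extra fit. ∎

**Summary:** With $O(k)$ fits a learner can enforce the $k$ smallest margins explicitly and resolve all margins of size at least $\rho(k)$. We now show that this is optimal.

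### 3.2 A Linear System Behind a Projection

Let $\mathbb R^{2k}=X\oplus Y$ be an orthogonal decomposition into $k$-dimensional spaces, and fix a unit vector $b\in Y$. For a linear map $C:Y\to X$, let $W_C=\{Cy+y:y\in Y\}$. Put $\delta=1/400$. Call $w$ a *solution* if

$$w\in W_C\quad\text{and}\quad\|P_Yw-b\|\le\delta/\sqrt k.$$

A *query* returns the projection of a chosen vector onto $W_C$.

**Proposition 1.** *There are absolute constants $\Lambda,c_0,k_0>0$ such that the following holds for every even $k\ge k_0$. A randomized algorithm that finds a solution with probability at least $2/3$ whenever $\|Cb\|\le\Lambda\sqrt k$ needs a budget of at least $c_0k$ queries.*

We take a uniformly random $k$-dimensional subspace $W$, which is almost surely of the form $W_C$. The quantity to follow is the sine of its smallest angle with $X$:

$$\theta(W,X)=\min_{x\in X,\ \|x\|=1}\operatorname{dist}(x,W)=(1+\|C\|^2)^{-1/2}. \tag{7}$$

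**Lemma 3.** *For fixed $a\in(0,1/3]$ and all large $k$,*

$$a/5\le\Pr\big(\theta(W,X)\le a/k\big)\le5a.$$

*Moreover, $\|C\|/k$ and $\|Cb\|/\sqrt k$ are bounded in probability as $k\to\infty$.*

*Proof.* Realize $W$ as the kernel of a $k\times2k$ standard Gaussian matrix $\Gamma$. Let $G$ and $G'$ be its restrictions to $X$ and $Y$. On the event of Fact 3, $\|\Gamma x\|$ is within a factor $3$ of $\sqrt k\operatorname{dist}(x,W)$ for every $x$. Thus $k\theta(W,X)$ is within a factor $3$ of $\sqrt k\,s_{\min}(G)$.

The limits in Fact 2 at $a/3$ and $3a$ are at least $a/4$ and at most $4.5a$, respectively. This proves the two inequalities, and (7) then gives the claim about $\|C\|$.

Next, $Cb=-G^{-1}G'b$, where $G'b$ is a standard Gaussian vector independent of $G$. The norm of a column of $G^{-1}$ is the reciprocal of the distance from one row of $G$ to the span of the others. By rotation invariance, $\|Cb\|^2$ is therefore distributed as $\chi_k^2/\chi_1^2$. This gives the last claim. ∎

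The next lemma says that $k/2$ queries cannot rule out a very small angle.

**Lemma 4.** *Fix $a\in(0,1/3]$. For all large even $k$ and every deterministic algorithm making at most $k/2$ queries, almost surely*

$$\Pr\big(\theta(W,X)\le a/k\ \big|\ \text{transcript}\big)\ge a/10.$$

*Proof.* Let $W_0$ be the span of the answers $P_Wr$ so far, and $W_1$ the span of the residuals $r-P_Wr$. Put $Z=(W_0\oplus W_1)^\perp$. Since $P_W$ is known on $W_0\oplus W_1$, we may assume that each query is a nonzero vector of the current $Z$. We may also assume that there are exactly $k/2$ queries.

After $j$ queries, $\dim W_0=\dim W_1=j$ and $W=W_0\oplus W'$, where $W'$ is conditionally uniform among the $(k-j)$-dimensional subspaces of $Z$. This follows by induction. The next answer and residual are almost surely nonzero, and conditioning on them preserves invariance under the orthogonal maps of $Z$ that fix both.

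At the end, $\dim Z=k$ and $X_1=X\cap W_1^\perp$ has dimension at least $k/2$. If $P_Z$ is not injective on $X_1$, then $X\cap W_0\ne\{0\}$ and $\theta(W,X)=0$.

Otherwise choose, from the transcript, a subspace $X'\subseteq P_ZX_1$ of dimension $k/2$. Each unit $x'\in X'$ lifts to some $x=x'+w_0\in X$ with $w_0\in W_0$. Then $\|x\|\ge1$ and $\operatorname{dist}(x,W)=\operatorname{dist}(x',W')$. Hence $\theta(W,X)\le\theta(W',X')$. Apply Lemma 3 inside $Z$, with $k/2$ and $a/2$ in place of $k$ and $a$. ∎

*Proof of Proposition 1.* We first show that, for uniform $W$, every algorithm with $k/2$ queries fails with probability at least an absolute $\varepsilon_0>0$. By fixing its random choices, we may take the algorithm to be deterministic.

Let $x$ be the $X$ component of its output, and put $\zeta=\|C\|/k$. Success implies

$$\|x-Cb\|\le\delta\zeta\sqrt k. \tag{8}$$

By Lemma 3 there is an absolute $K\ge1$ such that $\zeta+\|Cb\|/\sqrt k\le K$ with probability at least $3/4$, for all large $k$. We may suppose that the failure probability is at most $1/4$. Then the event

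$$E_1=\{\|x\|\le K\sqrt k\},$$

which is determined by the transcript, has probability at least $1/2$.

Let $a=\delta/(2K)$ and $E_2=\{\theta(W,X)\le a/k\}$. Lemma 4 gives $\Pr(E_1\cap E_2)\ge a/20$. On $E_2$, equation (7) gives $\zeta\ge1/(2a)=K/\delta$.

Choose $v$ uniformly among the top unit right singular vectors of $C$. The law of $C$ is invariant under orthogonal maps of $Y$. So $v$ is uniform on the sphere and independent of $\|C\|$, and hence of $E_2$.

For $k\ge3$, the density of $\langle v,b\rangle$ is at most $\sqrt k/2$. Thus $E_3=\{|\langle v,b\rangle|\le2\delta/\sqrt k\}$ has probability at most $2\delta$, and

$$\Pr(E_2\cap E_3)\le10\delta a=a/40.$$

With probability at least $a/40$, then, $E_1$ and $E_2$ hold while $E_3$ does not. In that case

$$\|x-Cb\|\ge\|C\|\,|\langle v,b\rangle|-\|x\|>(2\delta\zeta-K)\sqrt k\ge\delta\zeta\sqrt k,$$

which violates (8). So we may take $\varepsilon_0=a/40$.

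Now choose $\Lambda$ with $\Pr(\|Cb\|>\Lambda\sqrt k)<\varepsilon_0/2$ for all large $k$, and an integer $m$ with $3^{-m}<\varepsilon_0/2$. Take an algorithm as in the proposition, with budget $J$. Run it $m$ times independently, and check each output with one query. For uniform $W$ this fails with probability below $\varepsilon_0$. Hence $m(J+1)>k/2$, which proves the claim. ∎

### 3.3 Hiding the System in the Margins

*Proof of the lower bound in Theorem 1.* At least one fit is always needed. Indeed, two distinct lines through the origin meet $\mathcal K_t$, and they share no ordered vector. We may therefore assume that $\min\{d,T(t)\}$ exceeds any fixed constant.

Fix an absolute integer $H\ge32$ with $H^{3/2}\ge768\Lambda/(c_K\delta)$. Let $k$ be the largest even integer with $Hk<\min\{d,T(t)\}$. Then $k\ge k_0$, $k\le N/32$ and $2k+1\le d$. We show that $c_0k-1$ fits are necessary.

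**The equations.** Put $\gamma=H^{-3/2}\rho(k)$. By the definition of $T(t)$,

$$t_{(Hk)}<\rho(Hk)\le\gamma.$$

Among the $Hk$ gaps with the smallest margins, at least half have positions of the same parity. We can thus choose $2k$ of them that share no items. Call these the *test gaps* $e_1,e_1',\dots,e_k,e_k'$.

The vectors

$$\xi_i=\tfrac12D^\top(\mathbf 1_{e_i}-\mathbf 1_{e_i'})$$

are orthonormal. The vector $D\xi_i$ equals $1$ at $e_i$, $-1$ at $e_i'$, and $0$ at the other test gaps. Let $Y$ be the span of the $\xi_i$, and let $b=\xi_1$.

**The unknowns.** Put $s=\lceil8k/Q\rceil$, so that $s\le\max\{1,16k/Q\}\le n/2$. Starting from its first item, mark off in each list $s$ consecutive segments of even length

$$\ell=2\lfloor n/(2s)\rfloor\ge n/(2s).$$

Discard every segment that contains an item of a test gap. At most $4k\le Qs/2$ segments are discarded. From the rest, form $2k$ disjoint groups of $p=\lfloor Qs/(4k)\rfloor$ segments each.

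Let $v_i$ equal $-1$ on the first half and $+1$ on the second half of each segment of group $i$, and $0$ elsewhere. These vectors are orthogonal, and

$$\|v_i\|^2=p\ell\ge N/(16k).$$

Their span $S$ vanishes on all items of test gaps, so $S\perp Y$. Define

$$h=\frac1{12s}\ge\frac{\min\{1,Q/k\}}{192},\qquad\mathcal C=\Big\{\sum_ia_iv_i:|a_i|\le h\Big\}.$$

Call a gap *active* if some $Dv_i$ is nonzero there. Each list has at most $2s$ active gaps, and no test gap is active.

Let $f_0$ start each list at $h$, and let it increase by $t_e+2h$ at active gaps and by $t_e$ at the others. For $v\in\mathcal C$ we have $D(f_0+v)\ge t$ and

$$0\le f_0+v\le\tfrac12+4sh+2h\le1.$$

Thus

$$f_0+\mathcal C\subseteq\mathcal K_t. \tag{9}$$

Apply Fact 4 in the basis $v_i/\|v_i\|$ to obtain a $k$-dimensional $X\subset S$. Let $U$ be its orthogonal complement in $S$. In a unit direction $x\in X$, the support function of $\mathcal C$ is at least $h\sqrt{p\ell}\cdot c_K\sqrt k$. Hence $P_X\mathcal C$ contains the centered ball in $X$ of radius

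$$R=\frac{c_Kh\sqrt N}{4}\ge\frac{c_K}{768}\,k^{3/2}\rho(k). \tag{10}$$

**The model.** Put $\beta=\gamma k/\delta$. Given $C:Y\to X$ with $\|Cb\|\le\Lambda\sqrt k$, define

$$V=W_C+U+\operatorname{span}\{f_0-\beta b\}. \tag{11}$$

The functional $f\mapsto(Df)_{e_1}+(Df)_{e_1'}$ vanishes on $S\oplus Y$ and is positive at $f_0$. So $\dim V=2k+1$. We check three properties.

*The promise holds.* By (10) and the choice of $H$,

$$\|\beta Cb\|\le\Lambda\gamma k^{3/2}/\delta\le R.$$

Hence $\beta Cb+u\in\mathcal C$ for some $u\in U$. By (9), the vector

$$(f_0-\beta b)+\beta(Cb+b)+u=f_0+\beta Cb+u$$

lies in $V\cap\mathcal K_t$.

*Fits can be simulated.* The space $U$ is known and orthogonal to $X\oplus Y$. So projection onto $W_C\oplus U$ costs one query. One initial query gives the component of $f_0-\beta b$ orthogonal to this sum. After that, each fit costs one query.

*An ordered vector yields a solution.* Suppose that $f=\alpha(f_0-\beta b)+(Cy+y)+u$ is ordered, where $y\in Y$ and $u\in U$. At the test gaps,

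$$\alpha t_{e_i}+\langle y-\alpha\beta b,\xi_i\rangle>0,\qquad\alpha t_{e_i'}-\langle y-\alpha\beta b,\xi_i\rangle>0.$$

Adding these gives $\alpha>0$. Both margins are at most $\gamma$, so $|\langle y-\alpha\beta b,\xi_i\rangle|\le\alpha\gamma$ for each $i$. Consequently

$$\Big\|\frac y{\alpha\beta}-b\Big\|\le\frac{\gamma\sqrt k}\beta=\frac\delta{\sqrt k},$$

and $(Cy+y)/(\alpha\beta)$ is a solution. It can be computed from $f$ without queries, since

$$\alpha=\frac{(Df)_{e_1}+(Df)_{e_1'}}{t_{e_1}+t_{e_1'}},\qquad Cy+y=P_{X\oplus Y}\big(f-\alpha(f_0-\beta b)\big).$$

A learner with $J$ fits thus gives an algorithm for Proposition 1 with $J+1$ queries. So $J\ge c_0k-1$. ∎

**Summary:** Theorem 1 is proved. The hard instances (11) also remain hard if every list is given its own intercept, as in [1]. The indicator vectors of the lists are orthogonal to $S\oplus Y$ and are annihilated by $D$, so they can simply be added to $U$.

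### 3.4 Gradient Based Methods

MEMR replaces the repeated fits of MR by gradient, quasi-Newton and truncated Newton steps on the weights. Its gradients and Hessian-vector products are computed by multiplying with $A$ and $A^\top$. The lower bound applies to the number of these multiplications.

**Corollary 1.** *Let $t$ be a margin profile. Suppose a randomized learner accesses $A$ only through products $Aw$ and $A^\top r$. Suppose that it outputs $w$ with $DAw>0$, with probability at least $2/3$, whenever $A$ has at most $d$ columns, these are orthonormal, and their span meets $\mathcal K_t$. Then it needs at least $c\min\{d,T(t)\}-1$ products, for an absolute $c>0$.*

*Proof.* The hard subspaces in Section 3.3 have a known dimension $d'$. Given such a $V$, we simulate a uniformly random isometry $A:\mathbb R^{d'}\to V$, using one fit per product.

Maintain the subspace $E\subseteq\mathbb R^{d'}$ on which $A$ has been specified. By rotation invariance, the rest of $A$ is a uniform isometry from $E^\perp$ onto $V\cap(AE)^\perp$.

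To answer $Aw$, map the direction of $P_{E^\perp}w$ to a uniform direction in $V\cap(AE)^\perp$. Such a direction is obtained by fitting a Gaussian target and removing its component in $AE$.

To answer $A^\top r$, compute $P_Vr$. Give its component orthogonal to $AE$ a preimage of the same length, in a uniform direction of $E^\perp$. In either case, a zero component needs no action.

One more fit turns the output $w$ into $Aw\in V$. The lower bound of Section 3.3 now applies. ∎

For orthonormal columns, the weights of a ridge fit are a scalar multiple of $A^\top r$. Ridge fits are therefore covered as well.

## 4 COMPARISONS

Table 1 lists guarantees for square loss, equal margins $\gamma\le1/(2(n-1))$, and no restriction on $d$.

| Method | Number of fits | One list, $\gamma=1/(2n)$ |
|---|---|---|
| Alternating fits and retargeting | $O(N/\gamma^2)$ | $O(n^3)$ |
| Accelerated gradient descent [15] | $O(\sqrt N/\gamma)$ | $O(n^{3/2})$ |
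| Matrix game algorithm [8] | $\tilde O((N/\gamma^2)^{1/3})$ | $\tilde O(n)$ |
| Fitting every coordinate vector | $N$ | $n$ |
| Theorem 1, upper and lower bound | Equation (3) | $\Theta(n^{3/5})$ |

*Table 1: Fits sufficient to reproduce the training order.*

The first three rows follow from standard arguments.

* A fit that is not ordered lies at distance at least $\gamma/\sqrt2$ from $\{r:Dr\ge\gamma\}$. Each alternation therefore reduces the squared distance to the promised vector by $\gamma^2/2$. Starting from zero, that squared distance is at most $N$.
* Accelerated descent reduces $\|r-P_Vr\|^2$ over $\mathcal K_t$ to $O(N/j^2)$ in $j$ fits. Any value below $\gamma^2/2$ suffices.
* The game with matrix $DP_V/\sqrt2$, played between the unit ball and the simplex, has rows of norm at most $1$ and value at least $\gamma/\sqrt{2N}$. Theorem 1.2 of [8] solves such games to accuracy $\epsilon$ with $\tilde O(\epsilon^{-2/3})$ matrix-vector products.

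**Many lists.** With $\gamma=1/(2n)$ and $d$ unrestricted, the cost is $\Theta(N^{3/5})$ for $Q\le n^{3/2}$ and $\Theta(nQ^{1/3})$ for $Q\ge n^{3/2}$. Many short lists behave like a general separation problem. Long lists have a smaller exponent because their scores must be monotone.

**Larger margins at the top.** The experiments in [1] also use margins proportional to the inverse square root of the rank. Scale these to sum to $1/2$ in each list. Then all margins are $\Omega(1/n)$ and at least half are $O(1/n)$. By Theorem 1, the cost has the same order as for equal margins $1/(2n)$.

## 5 CONCLUSION

We have determined, up to absolute constants, how many least-squares fits margin equipped retargeting needs to reproduce a realizable training order. For one list with margins $1/(2n)$, the cubic guarantee of plain alternation can be improved to $n^{3/5}$. With enough features, no choice of targets improves it further.

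The result has two limits. The upper bound uses exact centroids of log-concave densities, and we make no claim about its running time. The lower bound covers square loss fits and matrix-vector products. It does not cover learners that reweight the items, use exact fits under other divergences, or read the feature matrix directly. Whether a fixed non-Euclidean divergence can lower the exponent remains open.
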